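# How Option Duration Determines the Worst-Case Rate of Intra-Option Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

One-step intra-option Q-learning is known to converge for deterministic Markov options as long as every action keeps being tried in every state. We determine its worst-case rate. Consider a finite MDP with rewards in $[0,1]$ and horizon $H=1/(1-\gamma)$. Suppose that each state offers at most $K$ Markov options, deterministic or stochastic, of expected discounted duration at least $L$. Call a *round* a stretch of experience covering every state–action pair that the options use. With step sizes set from visit counters, the error is at most $\varepsilon\le1$, with probability at least $1-\delta$, after

$$O\!\left(\frac{H^4\log K}{L\,\varepsilon^2}+\frac{H^3\log(2|\mathcal S||\mathcal O|/\delta)}{\varepsilon^2}\right)$$

rounds. The behavior may be unknown and history dependent. For deterministic options and a fixed irreducible Markov behavior, an ordinary constant step size gives the same leading rate up to a logarithm. For large $H$, small $\varepsilon$ and $2\le L\le H/2$, we show that no deterministic step-size schedule shared by all pairs improves the first term by more than a constant factor. Long options therefore divide the quartic cost of Q-learning by their duration, although every backup spans only one step.

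## 1 Introduction

Sutton, Precup and Singh (1998) introduced intra-option Q-learning, in which one transition updates every option that could have produced it. They proved convergence for deterministic Markov options under any behavior that tries every action in every state infinitely often. Their theorem gives no rate, so it leaves open whether temporal abstraction makes the method faster.

For primitive actions, rates are now well understood. Up to logarithms, Q-learning needs $H^4/\varepsilon^2$ samples of each state–action pair in the worst case, whereas temporal-difference (TD) evaluation of one policy needs $H^3/\varepsilon^2$ (Li et al., 2024; Peng, 2026a,b). Intra-option Q-learning contains both as special cases. Its Bellman operator has contraction modulus exactly $\gamma$ however long the options last, so contraction alone reveals no benefit from duration.

We show that there is a benefit and find its worst-case size. The extra factor $H$ in Q-learning comes from maximizing over noisy estimates. Intra-option learning maximizes only at terminations, and we prove that the factor becomes the discounted number of terminations, which is $O(H/L)$. For bounded rewards and a counter-based step-size rule, our bound allows arbitrary behavior, as the original theorem does. It also covers stochastic options without using behavior probabilities. A lower bound for shared deterministic schedules matches it up to a constant factor.

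Sections 2 and 3 set up notation, and Section 4 reviews earlier results. The main theorem is stated and proved in Section 5. Section 6 treats constant step sizes, and Section 7 gives the example behind the lower bound.

## 2 The MDP Setting

The state set $\mathcal S$ and the action set $\mathcal A$ are finite, $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. At time $t$ the agent is in state $s_t$ and chooses an action $a_t$. Let $\mathcal F_t$ be the history up to and including that choice. Given $\mathcal F_t$, the outcome $(r_{t+1},s_{t+1})\in[0,1]\times\mathcal S$ has a fixed law depending only on $(s_t,a_t)$. We write $E_{s,a}$ for expectation over an outcome $(r,s')$ of the pair $(s,a)$.

A *behavior* is any rule for choosing actions. It may be randomized, may execute or interrupt options, and may depend on the whole history, including the current estimates. Throughout, $\|\cdot\|$ is the maximum norm and $\log$ is the natural logarithm.

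## 3 Options and Their Durations

Let $\mathcal O$ be a finite set of Markov options $o=\langle\mathcal I_o,\pi_o,\beta_o\rangle$, with $\beta_o=1$ outside the input set $\mathcal I_o$. The set $\mathcal O_s$ of options available at $s$ is nonempty and has at most $K$ members. A *table* is a real function on $X=\{(s,o):o\in\mathcal O_s\}$. A pair $(s,a)$ is *relevant* if $\pi_o(s,a)>0$ for some $o\in\mathcal O_s$.

For a table $q$, define

$$Uq(s,o)=(1-\beta_o(s))\,q(s,o)+\beta_o(s)\max_{o'\in\mathcal O_s}q(s,o'),$$

$$\mathcal Tq(s,o)=\sum_a\pi_o(s,a)\,E_{s,a}\big[r+\gamma Uq(s',o)\big].$$

The first term of $Uq$ is zero when $s\notin\mathcal I_o$. The operator $\mathcal T$ is a monotone $\gamma$-contraction. Its fixed point $Q^*\in[0,H]^X$ is the optimal option-value function for $\mathcal O$ (Sutton, Precup and Singh, 1998, 1999).

Our bounds depend on how much choice the options leave to the agent. Put $\ell(s)=\log|\mathcal O_s|$ and

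$$U^bq(s,o)=Uq(s,o)+b\,\beta_o(s)\ell(s).$$

Let $D$ be the unique solution of $D(s,o)=\gamma\sum_a\pi_o(s,a)E_{s,a}[U^1D(s',o)]$. This is the optimal option-value function when the only reward is $\ell(s')$, paid at each termination state $s'$. Define

$$\Lambda=\max_{(s,o)\in X}\big[\ell(s)+D(s,o)\big],\qquad \Gamma_\delta=\Lambda+\log\frac{2|X|}{\delta}.$$

We say that the options have *effective duration at least $L$*, where $1\le L\le H$, if the duration $k$ of each option satisfies $E[1+\gamma+\dots+\gamma^{k-1}]\ge L$. We require this only for options started in states where some option can end. The condition says that $E[\gamma^k]\le1-L/H$. Counting the initial choice and summing a geometric series over the terminations gives

$$\Lambda\le\Big(1+\frac HL\Big)\log K\le\frac{2H}{L}\log K. \tag{1}$$

## 4 Earlier Convergence Results

Wan, Naik and Sutton (2021) and Wan, Yu and Sutton (2024) prove asymptotic convergence of average-reward intra-option methods. They handle stochastic options through importance ratios, which require the behavior probabilities. Another route is to work with values of state–option–action triples (Bacon, Harb and Precup, 2017). Saha et al. (2026) obtain mean-square error $\tilde O(1/n)$ for a synchronous, multi-step intra-option method with average reward. None of these gives a sharp rate for the discounted one-step method. Duration is known to help methods that treat an option as a single unit (Mann and Mannor, 2014; Drappo, Metelli and Restelli, 2023).

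The closest results concern primitive actions. Li et al. (2024) prove the quartic upper bound for Q-learning. They also prove a lower bound, matching up to logarithms, for constant and rescaled linear step sizes. For a fixed Markov behavior with least stationary frequency $\mu_{\min}$, Peng (2026a) shows that $\tilde O(H^4/(\mu_{\min}\varepsilon^2)+\mathfrak h)$ transitions suffice, where $\mathfrak h$ is a hitting time. Peng (2026b) proves the cubic counterpart for TD evaluation. No estimator beats the cubic order, even for one policy (Pananjady and Wainwright, 2021). Variance reduction attains that order for control by changing the update (Wainwright, 2019b).

We borrow several ideas. Measuring time in covering rounds follows Even-Dar and Mansour (2003). Weighting by target probabilities in place of importance ratios is reminiscent of tree backup (Precup, Sutton and Singh, 2000). Monotone comparison for Q-learning appears in Wainwright (2019a). Peng (2026a) uses two deterministic envelopes, together with a quadratic form of the total-variance bound of Azar, Munos and Kappen (2013). Our envelopes instead satisfy risk-sensitive Bellman inequalities (Howard and Matheson, 1972), and they bound exponential moments of the iterates. This lets us charge for maximization only at terminations.

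## 5 Intra-Option Value Learning under Arbitrary Behavior

Start from any $Q_0\in[0,H]^X$. After each transition, update every $o\in\mathcal O_{s_t}$ by

$$Q_{t+1}(s_t,o)=Q_t(s_t,o)+c_t\,\pi_o(s_t,a_t)\big[r_{t+1}+\gamma UQ_t(s_{t+1},o)-Q_t(s_t,o)\big], \tag{2}$$

where the *weight* $c_t\in[0,1]$ is $\mathcal F_t$-measurable. The iterates stay in $[0,H]^X$. For deterministic options, (2) is exactly one-step intra-option Q-learning with step size $c_t$.

The *quota rule*, with an integer quota $m\ge1$, sets the weights as follows. Experience is divided into consecutive rounds. A round is completed as soon as every relevant pair has been tried $m$ times in it. In round $k$, the first $m$ occurrences of each relevant pair receive weight $\eta_k/m$, where

$$\eta_k=\min\{1,\,6H/k\}.$$

All other transitions receive weight zero. The rule needs one counter per relevant pair, and it uses no knowledge of the behavior or of $L$, $\varepsilon$ or $\delta$. Write $Q^n$ for the table at the end of round $n$.

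**Theorem 1 (Rate of intra-option Q-learning).** *In the setting of Sections 2 and 3, run (2) with the quota rule. The options may be stochastic, and the behavior is arbitrary. For every $n\ge1$ and $\delta\in(0,1)$, the probability that round $n$ is completed and*

$$\|Q^n-Q^*\|>72\sqrt{\frac{H^3\,\Gamma_\delta}{mn}}+\frac{384H^3}{n}$$

*is at most $\delta$. Moreover, $Q_t\to Q^*$ almost surely on the event that every relevant pair is tried infinitely often.*

For $m=1$ and $\varepsilon\le1$, it follows that $O(H^3\Gamma_\delta/\varepsilon^2)$ rounds suffice. By (1), this is the bound in the abstract. It is cubic in $H$ when $L$ is a fixed fraction of $H$. If covering the pairs is slow, a quota of order $\Gamma_\delta/\varepsilon$ reduces the number of rounds to $O(H^3/\varepsilon)$.

The proof uses two lemmas. For $\lambda>0$ and a bounded function $Y$ of the outcome $(r,s')$, let

$$\rho_{s,a}(Y)=\lambda^{-1}\log E_{s,a}\,e^{\lambda Y}.$$

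**Lemma 1 (Envelopes).** *Let $b,\lambda>0$ satisfy $2b\Lambda\le H$ and $\lambda H\le1/4$, and put $B=2b\Lambda+2\lambda H^2$. There are tables with $Q^*-B\le q^-\le Q^*\le q^+\le Q^*+B$ such that, on $X$,*

$$\sum_a\pi_o(s,a)\,\rho_{s,a}\big(r+\gamma U^bq^+(s',o)\big)\le q^+(s,o), \tag{3}$$

$$\sum_a\pi_o(s,a)\,\rho_{s,a}\big(-r-\gamma Uq^-(s',o)\big)\le -q^-(s,o). \tag{4}$$

**Proof:** Let $R$ be the fixed point of the monotone contraction obtained from $\mathcal T$ by replacing $U$ with $U^{2b}$. Since $U^{2b}(Q^*+2bD)\le UQ^*+2bU^1D$, monotonicity gives $Q^*\le R\le Q^*+2bD$. In particular, $0\le R(s,o)\le R(s,o)+2b\ell(s)\le2H$.

On $[0,2H]$ define

$$\phi(y)=y+\tfrac\lambda2(4H^2-y^2).$$

This function is concave, with $\frac12\le\phi'\le1$ and $y\le\phi(y)\le y+2\lambda H^2$. Thus $q^+=\phi(R)$ lies in the required range. Since $\phi'\ge\frac12$,

$$\max_{o'}q^+(s,o')+b\ell(s)\le\phi\big(\max_{o'}R(s,o')+2b\ell(s)\big).$$

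Concavity then gives $U^bq^+\le\phi(U^{2b}R)$. For $r\in[0,1]$ and $u\in[0,2H]$, we also have

$$r+\gamma\phi(u)\le(1-\gamma)\phi(Hr)+\gamma\phi(u)\le\phi(r+\gamma u).$$

Finally, $(e^{\lambda\phi})''=\lambda^2e^{\lambda\phi}(\phi'^2-1)\le0$, so Jensen's inequality gives $\rho_{s,a}(\phi(Y))\le\phi(E_{s,a}Y)$. The left side of (3) is therefore at most

$$\sum_a\pi_o(s,a)\,\phi\big(E_{s,a}[r+\gamma U^{2b}R(s',o)]\big)\le\phi(R(s,o)).$$

For (4), define on $[0,H]$

$$\psi(y)=y-\tfrac\lambda2\big(H^2-(H-y)^2\big),$$

and take $q^-=\psi(Q^*)$. This function is convex, with $\frac34\le\psi'\le1$ and $y-\lambda H^2/2\le\psi(y)\le y$. Hence $Uq^-\ge\psi(UQ^*)$, and $r+\gamma\psi(u)\ge(1-\gamma)\psi(Hr)+\gamma\psi(u)\ge\psi(r+\gamma u)$. Also $(e^{-\lambda\psi})''=\lambda^2e^{-\lambda\psi}(\psi'^2-1)\le0$, so $\rho_{s,a}(-\psi(Y))\le-\psi(E_{s,a}Y)$. The left side of (4) is at most

$$-\sum_a\pi_o(s,a)\,\psi\big(E_{s,a}[r+\gamma UQ^*(s',o)]\big)\le-\psi(Q^*(s,o)).\qquad\diamond$$

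We state the second lemma for more general rounds, so that it also serves in Section 6. Let $0=\tau_0\le\tau_1\le\cdots$ be stopping times, possibly infinite. Round $k$ consists of the times $\tau_{k-1}\le t<\tau_k$, and $Q^k=Q_{\tau_k}$. Fix deterministic numbers $\bar c_k,\eta_k(x)\in(0,1]$. Call round $k$ *regular* if both of the following hold:

- The round is completed, and all its weights are at most $\bar c_k$.
- For each $x=(s,o)\in X$, all pairs $(s,a)$ with $\pi_o(s,a)>0$ receive the same total weight $w_k(x)$ in the round, and $|w_k(x)-\eta_k(x)|\le\eta_k(x)/(4H)$.

Let $G_k$ be the event that the first $k$ rounds are regular. Fix $n$ with $\Pr(G_n)>0$; otherwise our claims about round $n$ are vacuous. For $\theta>0$ and $k\le n$, define

$$\langle Z\rangle_k=\theta^{-1}\log E\big[1_{G_k}e^{\theta Z}\big].$$

This functional is monotone and commutes with adding constants. It has three further properties.

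**(a)** If $p_i\ge0$ and $\sum_ip_i\le1$, then $\langle\sum_ip_iZ_i\rangle_k\le\sum_ip_i\langle Z_i\rangle_k$. This is Hölder's inequality.

**(b)** We have $\langle\max_{i\le J}Z_i\rangle_k\le\max_i\langle Z_i\rangle_k+\theta^{-1}\log J$, because a maximum of exponentials is at most their sum.

**(c)** Suppose that $\lambda\le\theta$ and that the bounded variable $Z$ also depends on a separate argument $(r,s')$. Then $\langle\rho_{s,a}(Z)\rangle_k\le\rho_{s,a}(\langle Z\rangle_k)$. This is Minkowski's integral inequality for $e^{\lambda Z}$, with exponent $\theta/\lambda\ge1$.

We measure the error by

$$e_k=\max\Big\{0,\ \max_{x\in X,\ \sigma=\pm1}\big\langle\sigma(Q^k(x)-Q^*(x))\big\rangle_k\Big\}\le H.$$

Markov's inequality and a union bound give

$$\Pr\Big\{G_n\text{ and }\|Q^n-Q^*\|>e_n+\theta^{-1}\log\frac{2|X|}\delta\Big\}\le\delta. \tag{5}$$

**Lemma 2 (Error over regular rounds).** *Let $0\le j<n$. Let $\bar c$ and $\bar\eta$ be the largest values of $\bar c_k$ and $\eta_k(x)$ over $j<k\le n$ and $x\in X$. Then*

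$$e_n\le e_j\prod_{k=j+1}^n\Big(1-\frac{\min_x\eta_k(x)}{2H}\Big)+\frac{4\Lambda+\log(2|X|)}\theta+5\theta\bar cH^2+8\bar\eta H^2 .$$

**Proof:** Set $b=1/\theta$ and $\lambda=\theta\bar c\le\theta$. If $2b\Lambda>H$ or $\lambda H>1/4$, the right side exceeds $H$ and we are done. Otherwise take $q^\pm$ and $B$ from Lemma 1, and put

$$\bar d=B+b\log(2|X|)+\frac{\lambda H^2}{16}+8\bar\eta H^2,\qquad d_k=\bar d+e_j\prod_{i=j+1}^k\Big(1-\frac{\min_x\eta_i(x)}{2H}\Big).$$

We show by induction on $k=j,\dots,n$ that

$$\langle\sigma Q^k(x)\rangle_k\le\sigma q^\sigma(x)+d_k\qquad(x\in X,\ \sigma=\pm1). \tag{6}$$

This gives $e_n\le B+d_n$, which implies the lemma. The case $k=j$ follows from $q^-\le Q^*\le q^+$. For the inductive step, fix $x=(s,o)$ and $\sigma$, and abbreviate $q=Q^{k-1}$, $\eta=\eta_k(x)$, $w=w_k(x)$ and $d=d_{k-1}$.

*Step 1: removing the order of the updates.* Let

$$\alpha_t=\min\{c_t,\bar c\}\,\pi_o(s,a_t)\,1\{s_t=s\}.$$

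On $G_k$ these are the step sizes applied to entry $x$ in round $k$, and they sum to $w\le\frac54\eta$. Every TD error is at most $H$ in absolute value, so $\|Q_t-q\|\le\frac54\bar\eta H$ throughout the round. Evaluating the TD errors at $q$ instead of $Q_t$ therefore changes the total increment of entry $x$ by at most $\frac54\eta\cdot\frac52\bar\eta H\le4\eta\bar\eta H$.

Define $Y(r,s')=\sigma(r+\gamma Uq(s',o))$ and

$$V=\sum_a\pi_o(s,a)\rho_{s,a}(Y),\qquad M=\sum_{t=\tau_{k-1}}^{\tau_k-1}\alpha_t\big[Y(r_{t+1},s_{t+1})-\rho_{s,a_t}(Y)\big].$$

Regularity gives $\sum_t\alpha_t\rho_{s,a_t}(Y)=wV$. Hence, on $G_k$,

$$\sigma Q^k(x)\le M+\sigma q(x)+w\,(V-\sigma q(x))+4\eta\bar\eta H.$$

The range of $Y$ has length at most $H$, so Hoeffding's lemma gives $|V-\sigma\mathcal Tq(x)|\le\lambda H^2/8$. Thus $|V-\sigma q(x)|\le\lambda H^2/8+2\|q-Q^*\|$. Replacing $w$ by $\eta$ now yields

$$\sigma Q^k(x)\le M+(1-\eta)\sigma q(x)+\eta\Big[V+\frac{\|q-Q^*\|}{2H}\Big]+\eta\Big[\frac{\lambda H}{32}+4\bar\eta H\Big]. \tag{7}$$

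*Step 2: integrating out the new samples.* The variable $\alpha_t$ is $\mathcal F_t$-measurable and satisfies $\theta\alpha_t\le\lambda$. By Jensen's inequality, each summand $\Delta_t$ of $M$ satisfies $E[e^{\theta\Delta_t}\mid\mathcal F_t]\le1$. Optional stopping for nonnegative supermartingales gives

$$E\big[1\{\tau_k<\infty\}e^{\theta M}\mid\mathcal F_{\tau_{k-1}}\big]\le1\quad\text{on }G_{k-1}.$$

All other terms on the right of (7) are functions of $q$. So $\langle\sigma Q^k(x)\rangle_k$ is at most $\langle\cdot\rangle_{k-1}$ of their sum. We omit the subscript $k-1$ below.

*Step 3: integrating out the past.* The induction hypothesis and (b) give

$$\big\langle\max_{o'}q(s',o')\big\rangle\le\max_{o'}q^+(s',o')+b\ell(s')+d.$$

Comparing with an option that maximizes $q^-(s',\cdot)$ gives

$$\big\langle-\max_{o'}q(s',o')\big\rangle\le-\max_{o'}q^-(s',o')+d.$$

By (a), therefore,

$$\langle Uq(s',o)\rangle\le U^bq^+(s',o)+d,\qquad\langle-Uq(s',o)\rangle\le-Uq^-(s',o)+d.$$

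This is where duration enters: the cost $b\ell(s')$ of maximizing is multiplied by the termination probability.

Property (b) also gives $\langle\|q-Q^*\|\rangle\le B+b\log(2|X|)+d$. In the first bracket of (7), move the term $\|q-Q^*\|/(2H)$ inside each $\rho_{s,a}$. Apply (a) to the sum over actions, then (c), and then (a) again with the coefficients $\gamma$ and $1/(2H)$, whose sum is less than one. With (3) or (4), this gives

$$\Big\langle V+\frac{\|q-Q^*\|}{2H}\Big\rangle\le\sigma q^\sigma(x)+\gamma d+\frac{B+b\log(2|X|)+d}{2H}.$$

A last application of (a), with coefficients $1-\eta$ and $\eta$, yields

$$\langle\sigma Q^k(x)\rangle_k\le\sigma q^\sigma(x)+d-\frac\eta{2H}(d-\bar d)\le\sigma q^\sigma(x)+d_k,$$

since $d\ge\bar d$. This proves (6). $\diamond$

**Proof of Theorem 1:** Under the quota rule every completed round is regular, with $\eta_k(x)=\eta_k$ and $\bar c_k=\eta_k/m$. Fix $\theta>0$ and put

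$$C=\frac{4\Lambda+\log(2|X|)}\theta,\qquad C'=\Big(\frac{60\theta}m+96\Big)H^3.$$

We claim that $e_k\le\frac43C+4C'/k$ for $1\le k\le n$. For $k\le12H$ this follows from $e_k\le H$.

For larger $k$, apply Lemma 2 from $j=\lfloor k/2\rfloor\ge k/3$ to $k$. In these rounds $6H/k\le\eta_i\le12H/k$, so the product in the lemma is at most $e^{-3/2}<\frac14$. By induction,

$$e_k\le\frac14\Big(\frac43C+\frac{12C'}k\Big)+C+\frac{C'}k=\frac43C+\frac{4C'}k.$$

The threshold in (5) is thus at most

$$\frac{16\,\Gamma_\delta}{3\theta}+\frac{240\,\theta H^3}{mn}+\frac{384H^3}n.$$

Minimizing over $\theta$ gives the stated bound, because $2\sqrt{1280}<72$.

If every relevant pair is tried infinitely often, then every round is completed. Taking $\delta=n^{-2}$ and applying the Borel–Cantelli lemma shows that $Q^n\to Q^*$ almost surely on that event. During round $n+1$ no entry moves by more than $\eta_{n+1}H$, so $Q_t\to Q^*$ as well. $\diamond$

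## 6 Intra-Option Value Learning with a Constant Step Size

The quota rule ignores surplus visits. When the options are deterministic and the visit frequencies are stable, we can dispense with it and learn from every transition with the same step size.

**Theorem 2 (Constant step size).** *In the setting of Sections 2 and 3, let the options be deterministic, and run (2) with $c_t=\alpha\in(0,1]$. Fix positive integers $W$ and $n$, and put $T=nW$. Fix numbers $\mu(s,a)\in(0,1]$ for the relevant pairs, with minimum $\mu_{\min}$. Let $G$ be the event that, in each of the first $n$ consecutive windows of $W$ steps, the count of every relevant pair differs from $\mu(s,a)W$ by at most $\mu(s,a)W/(4H)$. For any behavior and any $\delta\in(0,1)$, the probability that $G$ occurs and*

$$\|Q_T-Q^*\|>He^{-\alpha\mu_{\min}T/(2H)}+9H\sqrt{\alpha\Gamma_\delta}+8\alpha WH^2$$

*is at most $\delta$.*

**Proof:** If $\alpha W>1$, the right side exceeds $H$. Otherwise take the windows as rounds, with $\bar c_k=\alpha$ and $\eta_k(s,o)=\alpha W\mu(s,a)$, where $a$ is the action of $o$ at $s$. Then $G=G_n$ and $\bar\eta\le\alpha W$. By Lemma 2 with $j=0$, the threshold in (5) is at most

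$$He^{-\alpha\mu_{\min}T/(2H)}+\frac{4\Gamma_\delta}\theta+5\theta\alpha H^2+8\alpha WH^2.$$

Minimize over $\theta$ and use $2\sqrt{20}<9$. $\diamond$

For example, suppose that the behavior is generated by a fixed finite irreducible Markov chain, whose state may include the executing option. Suppose also that each relevant pair has positive stationary frequency $\mu(s,a)$. For such a chain, the chance of a fixed relative error in a window's counts is exponentially small in $W$, uniformly over starting states. Hence some $W=O(\log T)$ gives $\Pr(G)\ge1-\delta$.

For large $T$, take $\alpha=2H\log T/(\mu_{\min}T)$ and regard the first $T\bmod W$ steps as initialization. With probability at least $1-2\delta$,

$$\|Q_T-Q^*\|\le13\sqrt{\frac{H^3\,\Gamma_\delta\log T}{\mu_{\min}T}}+O\Big(\frac{\log^2T}T\Big),$$

where the last constant depends on the chain, $H$ and $\delta$. The leading term corresponds to $\tilde O(H^4/(L\mu_{\min}\varepsilon^2))$ transitions. This is smaller by a factor $L$ than the leading term known for Q-learning with primitive actions.

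## 7 A Corridor Example

We now show that the dependence on $H$, $L$ and $K$ in Theorem 1 is of the right order. Like the example of Li et al. (2024), ours uses duplicate actions and a rarely entered absorbing state to produce overestimation (Thrun and Schwartz, 1993). We separate the choices by corridors, and we allow an arbitrary sequence of step sizes.

Let $H\ge96$, $2\le L\le H/2$ and $K=2^\kappa$ for an integer $\kappa\ge1$. Put $N=\lceil H/L\rceil$ and $p=L/H$. The states are corridors $u_0,\dots,u_N$, junctions $v_1,\dots,v_N$ and a pit $z$.

- In corridor $u_i$ with $i<N$, one action leads to $v_{i+1}$ with probability $1/L$ and otherwise stays in $u_i$.
- At junction $v_i$, each of $K$ actions leads to $z$ with probability $p$ and otherwise to $u_i$.
- In $u_N$ and in $z$, one action stays in place.

These actions pay $0$ in the pit and $1$ elsewhere. There are $K$ options, available everywhere. Option $o$ takes the $o$th action at junctions and the listed action elsewhere. It terminates exactly on arrival at a junction.

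An option begun at a junction lasts at least a geometric time of mean $L$, in distribution. The effective duration is therefore at least $1/(1/H+1/L)\ge2L/3$. Also $\Lambda\le(N+1)\log K$ and $|X|=(2N+2)K\le4KH/L$.

To generate all the data along one trajectory, add actions that jump to any chosen state. No option takes them, so they cause no updates. The behavior makes repeated *sweeps*, trying each relevant pair once in the order $u_0,v_1,u_1,\dots,v_N,u_N,z$. Let $Q^k$ be the table after sweep $k$.

**Theorem 3 (Lower bound for every shared schedule).** *In this example, start from $Q_0=0$ and use step size $\alpha_k$ throughout sweep $k$. For every $n\ge1$ and every deterministic sequence $\alpha_1,\dots,\alpha_n\in[0,1]$,*

$$E\|Q^n-Q^*\|\ge10^{-6}\min\Big\{H,\ \sqrt{\frac{H^4\log_2K}{Ln}}\Big\}.$$

**Proof:** It suffices to prove, for $n\ge H^2\kappa/L$, that

$$E\|Q^n-Q^*\|\ge2\cdot10^{-6}\sqrt{H^4\kappa/(Ln)}. \tag{8}$$

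For smaller $n$, pad the schedule with zeros to length $\lceil H^2\kappa/L\rceil\le2H^2\kappa/L$ and apply (8).

*Step 1: the mean error.* By the order of the sweep, every update in sweep $k$ reads entries of $Q^{k-1}$. Entries at $z$ stay zero, and all options have equal entries at any one corridor. By symmetry, neither of the following depends on $o$:

$$f_k(s)=EQ^k(s,o)-Q^*(s,o),\qquad g_k^i=E\max_{o'}Q^k(v_i,o')-EQ^k(v_i,o)\ge0.$$

Let $P$ be the state-transition matrix common to the options, and let $A_k=(1-\alpha_k)I+\gamma\alpha_kP$. Taking expectations in (2) gives

$$f_k=A_kf_{k-1}+\frac{\gamma\alpha_k}L\sum_{i=1}^Ng^i_{k-1}1_{u_{i-1}},\qquad f_0\ge-H. \tag{9}$$

Put $h_k=H\prod_{j\le k}(1-\alpha_j/H)$. The matrix $A_k$ is nonnegative with row sums $1-\alpha_k/H$, so $f_k\ge-h_k$. The absolute error at $u_N$ is exactly $h_k$. Thus (8) holds if $h_n>H/8$, and we assume from now on that $h_n\le H/8$. This forces $\sum_k\alpha_k\ge7H/8$.

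Working backward from sweep $n$, cut off $J=\lfloor H/24\rfloor$ consecutive blocks of sweeps, each with total step size in $[1,2)$. Call them $C_1,\dots,C_J$ in chronological order, and let $k_0$ be the index just before $C_1$. Their combined step size is below $H/12$, so $h_k\le\frac{12}{11}h_n\le H/6$ for $k_0\le k\le n$.

Consider the table equal to $H/2$ on corridors, $(1-p)H/2$ at junctions and $0$ at $z$. It satisfies $\mathcal Tq\ge q$, so $Q^*(u_i,o)\ge H/2$. Consequently

$$EQ^k(u_i,o)\ge H/3\qquad(k_0\le k\le n). \tag{10}$$

Call a block $C_l$ with $l\ge2$ *short* if $|C_{l-1}|+|C_l|\le192n/H$. These $J-1\ge H/48$ sums total at most $2n$, so at least $H/96$ blocks are short.

*Step 2: a bound on expected maxima.* Let $\zeta_{j,o}$ be independent Bernoulli variables of mean $1-p$, and let $\xi_{j,o}=\zeta_{j,o}-(1-p)$. For a finitely supported sequence $y$, define

$$F(y)=E\max_{o\le K}\sum_jy_j\xi_{j,o}.$$

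The function $F$ is convex, positively homogeneous and invariant under permutations. By Jensen's inequality it is minimized in each coordinate at zero, so it is nondecreasing on nonnegative sequences.

Put $\nu=\lceil192n/(H\kappa)\rceil$, so that $1/p\le\nu\le193n/(H\kappa)$. Suppose that $y\ge0$ has at most $\kappa\nu$ nonzero entries. Averaging over permutations gives

$$F(y)\ge\frac{F(\mathbf 1)}{\kappa\nu}\sum_jy_j,$$

where $\mathbf 1$ consists of $\kappa\nu$ ones.

To bound $F(\mathbf 1)$, divide its indices into $\kappa$ groups of size $\nu$ and hold a knockout tournament among the $2^\kappa$ options. Each stage compares sums of $\xi$ over a fresh group, with ties broken by bracket position. Later stages use independent variables. Hence the champion's expected sum on each group is that of the larger of two independent group sums. This equals $E|Z|/2$, where $Z$ is their difference.

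The variable $Z$ is a sum of $\nu$ independent symmetric variables in $\{-1,0,1\}$. Its variance is $\varsigma^2=2\nu p(1-p)\ge\nu p\ge1$, and $EZ^4\le\varsigma^2+3\varsigma^4\le4\varsigma^4$. Hölder's inequality gives $E|Z|\ge\varsigma^3/(EZ^4)^{1/2}\ge\varsigma/2$. So $F(\mathbf 1)\ge\kappa\sqrt{\nu p}/4$, and

$$F(y)\ge\frac14\sqrt{\frac p\nu}\,\sum_jy_j\ge\frac1{56}\sqrt{\frac{L\kappa}n}\,\sum_jy_j. \tag{11}$$

*Step 3: overestimation at one junction.* Let $k$ belong to a short block $C_l$. Unrolling the updates at $v_i$ gives

$$Q^{k-1}(v_i,o)=\sum_{j<k}\omega_j\big(1+\gamma\zeta_{j,o}Q^{j-1}(u_i,o)\big),\qquad\omega_j=\alpha_j\prod_{j<j'<k}(1-\alpha_{j'}),$$

where $\zeta_{j,o}$ indicates that action $o$ avoided the pit in sweep $j$.

The numbers $y_j=\omega_jQ^{j-1}(u_i,o)$ do not depend on $o$. They are determined by samples at $u_i$ and later states, so they are independent of these indicators. Thus $g^i_{k-1}=\gamma EF(y)\ge\gamma F(Ey)$.

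Keep only the indices $j<k$ in $C_{l-1}\cup C_l$. There are at most $\kappa\nu$ of them. Their weights $\omega_j$ sum to at least $1-e^{-1}>\frac12$, because they include all of $C_{l-1}$. By (10) and (11),

$$g^i_{k-1}\ge g:=\frac{\gamma H}{336}\sqrt{\frac{L\kappa}n}\qquad(1\le i\le N). \tag{12}$$

*Step 4: accumulation along the corridors.* Fix $k>k_0$. Row $u_0$ of $A_n\cdots A_{k+1}$ gives the position probabilities of a particle started at $u_0$. For $j=n,\dots,k+1$, this particle waits with probability $1-\alpha_j$, is killed with probability $\alpha_j/H$, and otherwise moves according to $P$.

The step sizes involved sum to less than $H/12$. So the particle is killed with probability at most $1/12$, and its expected number of entries into junctions is at most $H/(12L)$. Each entry leads to the pit with probability at most $p$, so it reaches $z$ with probability at most $1/12$. Reaching $u_N$ requires $N\ge H/L$ entries, which also has probability at most $1/12$.

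At each step, the probability $x$ of being at a junction becomes at most $(1-\alpha_j)x+\alpha_j/L$. It therefore never exceeds $1/L\le1/2$. Altogether, the particle ends in $\{u_0,\dots,u_{N-1}\}$ with probability at least $1/4$.

Now unroll (9) and keep only the sweeps in short blocks, whose step sizes total at least $H/96$. By (12),

$$f_n(u_0)+h_n\ge\frac\gamma L\cdot\frac H{96}\cdot\frac g4\ge4\cdot10^{-6}\sqrt{\frac{H^4\kappa}{Ln}}.$$

Since $E\|Q^n-Q^*\|\ge\max\{f_n(u_0),h_n\}$, inequality (8) follows. $\diamond$

In this example the quota rule with $m=1$ is one of the schedules covered by Theorem 3, and $\Lambda+\log(2|X|)=O((H/L)\log K)$. Integrating the tail bound of Theorem 1 therefore gives a matching upper bound. For $\varepsilon\le10^{-5}$, the number of sweeps that the best shared deterministic schedule needs to reach expected error $\varepsilon$ is

$$\Theta\!\left(\frac{H^4\log K}{L\,\varepsilon^2}\right),$$

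with universal constants. The quota rule attains this order without knowing $L$ or $\varepsilon$.

## 8 Closing

With bounded rewards and the quota rule, intra-option Q-learning pays the cubic cost of policy evaluation multiplied by $\Gamma_\delta$, which counts the choices made at terminations. This holds for stochastic options and for arbitrary behavior. The corridor example shows that tuning a shared deterministic schedule cannot remove the cost of those choices.

The gain requires that termination be infrequent. If the primitive actions are themselves included as options, then $L=1$ and the bound is again quartic. Our lower-order terms are not optimized, and they can exceed the hitting-time term of Peng (2026a). The lower bound concerns the last iterate of update (2), so it does not restrict variance-reduced methods or schedules that differ between pairs. Unbounded rewards, eligibility traces and non-Markov options remain to be studied.

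## References

Azar, M. G., Munos, R. & Kappen, H. J. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning, 91*(3), 325–349.

Bacon, P.-L., Harb, J. & Precup, D. (2017). The option-critic architecture. In *Proceedings of AAAI*.

Drappo, G., Metelli, A. M. & Restelli, M. (2023). An option-dependent analysis of regret minimization algorithms in finite-horizon semi-Markov decision processes. arXiv:2305.06936.

Even-Dar, E. & Mansour, Y. (2003). Learning rates for Q-learning. *Journal of Machine Learning Research, 5*, 1–25.

Howard, R. A. & Matheson, J. E. (1972). Risk-sensitive Markov decision processes. *Management Science, 18*(7), 356–369.

Li, G., Cai, C., Chen, Y., Wei, Y. & Chi, Y. (2024). Is Q-learning minimax optimal? A tight sample complexity analysis. *Operations Research, 72*(1). arXiv:2102.06548.

Mann, T. A. & Mannor, S. (2014). Scaling up approximate value iteration with options: Better policies with fewer iterations. In *Proceedings of ICML*.

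Pananjady, A. & Wainwright, M. J. (2021). Instance-dependent $\ell_\infty$-bounds for policy evaluation in tabular reinforcement learning. *IEEE Transactions on Information Theory, 67*(1).

Peng, Y. (2026a). Hitting-time bounds for asynchronous Q-learning. arXiv:2610.13901.

Peng, Y. (2026b). Near-minimax-optimal rates for asynchronous TD learning with Markovian data. arXiv:2609.38880.

Precup, D., Sutton, R. S. & Singh, S. (2000). Eligibility traces for off-policy policy evaluation. In *Proceedings of ICML*.

Saha, K., Deb, A., Jonsson, A. & Basu, D. (2026). Non-asymptotic convergence of average-reward Q-learning with options. arXiv:2610.20347.

Sutton, R. S., Precup, D. & Singh, S. (1998). Intra-option learning about temporally abstract actions. In *Proceedings of ICML* (pp. 556–564).

Sutton, R. S., Precup, D. & Singh, S. (1999). Between MDPs and semi-MDPs: A framework for temporal abstraction in reinforcement learning. *Artificial Intelligence, 112*, 181–211.

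Thrun, S. & Schwartz, A. (1993). Issues in using function approximation for reinforcement learning. In *Proceedings of the 1993 Connectionist Models Summer School*.

Wainwright, M. J. (2019a). Stochastic approximation with cone-contractive operators: Sharp $\ell_\infty$-bounds for Q-learning. arXiv:1905.06265.

Wainwright, M. J. (2019b). Variance-reduced Q-learning is minimax optimal. arXiv:1906.04697.

Wan, Y., Naik, A. & Sutton, R. S. (2021). Average-reward learning and planning with options. arXiv:2110.13855.

Wan, Y., Yu, H. & Sutton, R. S. (2024). On convergence of average-reward Q-learning in weakly communicating Markov decision processes. arXiv:2408.16262.
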